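# Finite Automata That Are Never Worse Than Chance in Random Environments with n Hidden States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic finite automaton interacts with an unknown environment which is itself a probabilistic automaton with a known number $n\ge2$ of hidden states. We call the automaton *safe* if, in every such environment, its limiting penalty ratio is at most that of uniformly random play. For every $n$ we construct a safe automaton which is strictly expedient in almost every environment. No condition of mixing or isolation is imposed. For environments whose transition probabilities are all positive, we also determine the supremum of the gains of safe automata. It is zero unless the transition matrices generate the full matrix algebra, and otherwise it is the value of a control problem under a likelihood constraint. One sequence of safe automata approaches this value in every positive environment. On an open set of environments the value is below the optimal gain, so that safety and asymptotic optimality are incompatible for finite automata.

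## 1. INTRODUCTION

Tsetlin [1] found finite automata which, without knowing their stationary random environment, receive fewer penalties than a player who acts at random. This property is called expediency. Under a condition on the penalty probabilities, the same automata become optimal as their memory grows. Much of the later theory concerns these two properties [2–4].

Tsuji, Mizumoto, Toyoda and Tanaka [5] took a probabilistic automaton as the environment, so that actions have lasting effects. They proved that a two-state automaton is expedient in two-state environments satisfying an isolation condition and several further restrictions. They left the case of $n$ states open.

Such environments are now studied as partially observable Markov decision processes. When the environment is known, finite memory suffices for nearly optimal behavior [6]. For unknown environments, Simão, Suilen and Jansen [7] improve on a baseline from recorded data, with high probability and under a finite-memory assumption. Hira, Boone, Ayesta and Verloop [8] bound the regret against constant actions in bandits with hidden states. These results do not give one finite automaton which is at least as good as chance in all $n$-state environments. The difficulty is that the harm done by an action may be arbitrarily small and may appear arbitrarily late.

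In this paper such an automaton is constructed for every $n$ (Theorem 1). It is probabilistic, and it is expedient in almost every environment, also within the model of [5]. For positive environments we then bound the gain of every safe automaton (Theorem 2) and show that the bound is exact (Theorem 3). Safety refers throughout to the class of Definition 1, which contains the model of [5].

The main tool is the theory of polynomial identities of matrices, in particular the absorption of traces by Capelli polynomials, due to Razmyslov and Zubrilin (see [9]). The closest uses of this theory known to us are in physics. Navascués and Vértesi [10] use identities to witness the dimension of matrix product states, and Navascués [11] uses central polynomials to reset an unknown quantum system of known dimension. In our problem the identities are also necessary: safety itself forces them on the automaton (Lemma 5).

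## 2. THE INTERACTION BETWEEN A FINITE AUTOMATON AND AN n-STATE ENVIRONMENT

Fix $n\ge2$ and a set $U$ of $k\ge2$ actions. The environment answers each action with $x=1$ (penalty) or $x=0$. A record of the interaction is a word over $\Sigma=U\times\{0,1\}$. The column vector of ones is $\mathbf 1$, and $|\cdot|$ applied to a matrix or column vector is the largest absolute row sum.

**Definition 1.** An *environment* $C$ consists of an initial state distribution and nonnegative $n\times n$ matrices $C_a$, $a\in\Sigma$, such that each $C_{u,0}+C_{u,1}$ is stochastic. The $(i,j)$-element of $C_{u,x}$ is the probability that action $u$ in state $i$ produces output $x$ and next state $j$. For a word $w$, $C_w$ is the corresponding product. The environment is

1. *positive*, if all elements of all $C_a$ are positive;
2. *of full order*, if the $C_w$ span all $n\times n$ matrices.

The compact convex set of all tuples $(C_a)$ is denoted by $\Omega$.

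*Remark.* In [5] the output is a function of the new state. This is the case $C_{u,x}=\Pi_u\Delta_x$, where $\Pi_u$ is stochastic and $\Delta_x$ is the diagonal indicator matrix of the states with output $x$. We call these *state-output* environments.

**Definition 2.** A *finite automaton* $A$ has finitely many states and an initial distribution. It draws its action from a distribution depending on its state. It draws its next state from a distribution depending on its state, its action and the output.

Let $M(A,C)$ be the limit of the expected fraction of penalties, and let $R(C)$ be the same limit for independent uniform actions. The *gain* is
$$G(A,C)=R(C)-M(A,C).$$
The automaton is *expedient* in $C$ if $G(A,C)>0$. It is *safe* if $G(A,C)\ge0$ for every $n$-state environment. An environment is *neutral* if every finite automaton has gain zero in it.

We shall describe strategies by formal series $f=\sum_w f[w]\,w$ in the noncommuting letters of $\Sigma$. Inequalities between series are coefficientwise, and $f(C)=\sum f[w]C_w$. Put
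$$X_u=(u,0)+(u,1),\qquad P=\frac1k\sum_uX_u,\qquad D_u=X_u-P,\qquad S=\sum_{t\ge0}P^t,$$
$$\|f\|=\sum_{t\ge0}k^t\max_{|w|=t}|f[w]|.$$
This norm is submultiplicative. Since every coefficient of $P^t$ is $k^{-t}$ and $P^tS\le S$, we have
$$-\|f\|S\le fS\le\|f\|S,\qquad |f(C)|\le\|f\|.\tag{2.1}$$

For a strategy, let $\sigma[w]$ be the probability that it takes the actions of $w$ when it is given the outputs of $w$. A *plan of length $t$* is a strategy for $t$ steps, whose series is formed by continuing with uniform actions. Since $\sum_u\sigma[w(u,0)]=\sigma[w]$ and $\sum_uD_u=0$, it satisfies
$$\sigma=(1+F)S,\qquad F=\sum_uF_uD_u,\qquad F_u=\sum_{|w|<t}\sigma[w(u,0)]\,w.\tag{2.2}$$
We identify the plan with $F$. Its *terminal polynomial* $Y$ is the part of $\sigma$ of degree $t$. Thus $Y(C)$ is the stochastic matrix by which the environment moves during the plan.

Call $C$ *unichain* if $P(C)$ has only one closed class, and let $\pi$ then be its stationary row vector. An environment of full order is unichain, because the column vectors vanishing on a closed class form a subspace invariant under all $C_a$.

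For unichain $C$ we use the relative values of Howard [12]. Put $r_u=C_{u,1}\mathbf 1$ and $r=k^{-1}\sum r_u$, so that $R(C)=\pi r$. Solve $h=r-R(C)\mathbf 1+P(C)h$, and define
$$d_u=r-r_u-D_u(C)h,\qquad \gamma\Big(\sum_uF_uD_u\Big)=\sum_uF_u(C)\,d_u.\tag{2.3}$$
The polynomials $F_u$ are determined by $\sum F_uD_u$ up to a common summand, and $\sum d_u=0$. Hence $\gamma$ is well defined and linear, and $\gamma(fF)=f(C)\gamma(F)$.

**LEMMA 1.**

1. *A polynomial $F=\sum F_uD_u$ of degree at most $t$ is a plan of length $t$ if and only if $FS\ge-S$. In particular, $\|F\|\le1$ suffices.*
2. *A plan satisfies $FS\ge(Y-1)S$.*
3. *If $C$ is unichain, the expected number of penalties in $t$ steps of any strategy is $tR(C)-\mathbb E\sum_{j\le t}d_{u_j}(s_j)+O(1)$, where $s_j$ is the state in which $u_j$ is taken. For a plan $F$ started in state $i$, the expectation of this sum is $\gamma(F)_i$.*

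*Proof.* Necessity in (1), and also (2), follow from $\sigma\ge YS\ge0$. Conversely, $\sigma=(1+F)S$ satisfies $\sigma=1+\sigma P+F$. Hence $\sigma[w(u,x)]$ does not depend on $x$, its sum over $u$ is $\sigma[w]$, and it equals $\sigma[w]/k$ for $|w|\ge t$. If $\sigma\ge0$, the ratios $\sigma[w(u,0)]/\sigma[w]$ define the plan.

For (3), sum the identity $r_u=R(C)\mathbf 1-d_u+h-X_u(C)h$ along the interaction. The terms in $h$ telescope. The last assertion follows from (2.2). ∎

**Definition 3.** Let $\mathcal I$ be the homogeneous ideal of polynomials which vanish whenever $(n-1)\times(n-1)$ matrices are substituted for the letters. A strategy is *blind* if every homogeneous part of $\sigma-S$ is in $\mathcal I$. For a plan this means $F\in\mathcal I$.

A *round* is a finite family of blind plans $F^i$, with lengths $t_i\ge1$ and weights $\lambda_i>0$. It is played by drawing one plan with probability proportional to its weight. The round is *safe* if $\sum\lambda_i\gamma(F^i)\ge0$ in every unichain environment.

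**LEMMA 2.** *A finite automaton which plays a succession of safe rounds from a finite list is safe, however each round is chosen from the past. If it repeats one round, its gain in a unichain environment is at least the smallest element of $\sum\lambda_i\gamma(F^i)/\sum\lambda_it_i$.*

*Proof.* For unichain environments both assertions follow from Lemma 1(3), since rounds have bounded length.

Suppose that $P(C)$ has two closed classes. The series of the automaton is $(1+\sum Z_iF^i)S$, where $Z_i[w]$ is the weight with which plan $i$ is begun just after $w$. So the automaton is blind. The vectors vanishing on the first class, and those vanishing on the second, form two proper invariant subspaces whose sum is $\mathbb R^n$. Hence $\mathcal I$ vanishes at the matrices $\zeta^xC_{u,x}$ for every real $\zeta$. The number of penalties in $t$ steps therefore has the same generating function as under uniform play, and the gain is zero. ∎

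## 3. EXPEDIENT BEHAVIOR OF A SAFE AUTOMATON

We seek a plan for which $\gamma$ is a sum of squares. The required expression contains traces of the unknown matrices, and the next lemma removes them.

**Definition 4.** An *invariant* is a real polynomial in the traces $\operatorname{tr}C_w$. A *covariant* is a finite linear combination of the $C_w$ with invariants as coefficients. The *Capelli polynomial* is
$$\operatorname{Cap}_\nu(y;z)=\sum_{\rho}\operatorname{sgn}(\rho)\,z_0y_{\rho(1)}z_1\cdots y_{\rho(\nu)}z_\nu,$$
where $\rho$ runs over the permutations of $1,\dots,\nu$. Let $\mathcal J$ be the span of the values of $\operatorname{Cap}_{n^2}$ at polynomials in $\Sigma$. It is a two-sided ideal.

By the Cayley–Hamilton theorem and Newton's identities, the adjugate of a covariant is a covariant. The following facts are classical [9].

**LEMMA 3.**

1. *$\operatorname{Cap}_\nu$ vanishes when the $y_i$ are linearly dependent. In particular, $\mathcal J\subset\mathcal I$.*
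2. *If $\nu\le m^2$, its values on $m\times m$ matrices span all such matrices.*
3. *For $f\in\mathcal J$ and a covariant $K$, there is $f'\in\mathcal J$ with $f'(C)=K(C)f(C)$ for all $C$.*

*Proof.* Part (1) holds because the polynomial is alternating in the $y_i$. For (2), take distinct matrix units $y_i$, and choose matrix units $z_i$ so that only the identity permutation contributes. The choice of $z_0$ and $z_\nu$ then gives any matrix unit.

Left multiplication by an $n\times n$ matrix $B$ is a linear map of trace $n\operatorname{tr}B$ on a space of dimension $n^2$. Alternation therefore gives
$$\sum_{i=1}^{n^2}\operatorname{Cap}_{n^2}(y_1,\dots,By_i,\dots,y_{n^2};z)=n\,(\operatorname{tr}B)\operatorname{Cap}_{n^2}(y;z).\tag{3.1}$$
Repeated use of (3.1), with $B=C_w$, proves (3). ∎

Let $f_1,f_2,\dots$ be the finitely many values of $\operatorname{Cap}_{n^2}$ at words of length less than $n^2$. The spans of $\{C_w:|w|\le j\}$ grow strictly with $j$ until they become constant. Hence, if $C$ has full order, the $f_j(C)$ span all matrices.

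Put $Q=\operatorname{adj}(I-P(C))$ and $\tau=\operatorname{tr}Q$. If $C$ is unichain, then $\tau>0$ and $Q=\tau\mathbf 1\pi$. Otherwise $Q=0$. In the unichain case $I-P(C)+Q$ has determinant $\tau^2$, and we may take
$$h=\tau^{-2}\operatorname{adj}(I-P(C)+Q)\,r.$$
By (2.3) there are thus covariants $E_u$ such that
$$\tau^2d_u=E_u\mathbf 1.\tag{3.2}$$
Define the invariants
$$s_{ju}=\operatorname{tr}\big(f_j(C)E_uQ\big),\qquad \varphi=\sum_{j,u}s_{ju}^2.$$
For unichain $C$ we have $s_{ju}=\tau^3\pi f_j(C)d_u$. Consequently,
$$\varphi(C)>0\quad\text{if $C$ has full order and some }d_u\ne0.\tag{3.3}$$

**THEOREM 1.** *There is a safe probabilistic automaton with $(2k)^{O(n^4)}$ states which is expedient in every nonneutral environment of full order. These include Lebesgue-almost all $n$-state environments, and almost all state-output environments with any given nonconstant output function.*

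*Proof.* (i) By Lemma 3(3), choose $F^0_u\in\mathcal J$ with
$$F^0_u(C)=\epsilon_0\tau^2\sum_js_{ju}\,Qf_j(C).$$
Here $\epsilon_0>0$ is so small that $F^0=\sum F^0_uD_u$ has norm at most 1. Then $F^0$ is a blind plan. In every unichain environment,
$$\gamma(F^0)=\epsilon_0\sum_{j,u}s_{ju}\,\tau^3\big(\pi f_j(C)d_u\big)\mathbf 1=\epsilon_0\varphi\,\mathbf 1.\tag{3.4}$$
By Lemma 2, the automaton which repeats $F^0$ is safe, and it is expedient wherever $\varphi>0$. If all $d_u$ vanish, the environment is neutral by Lemma 1(3). So (3.3) gives the asserted expediency.

Each use of (3.1) raises the degree by the length of the word whose trace is absorbed. Hence $F^0$ has degree $O(n^4)$. The automaton need only store the record of the current round.

(ii) Fix a nonconstant output function. Full order, and the condition that some $\tau E_u\mathbf 1\ne0$, each mean that certain polynomials do not all vanish. Since the parameter set is convex, it suffices to satisfy each condition once.

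For the first, number the states with output 0 consecutively. Let one $\Pi_u$ be the identity and another the cyclic shift. The algebra generated contains all cyclic shifts of $\Delta_0$, hence a diagonal matrix unit, hence all matrix units.

For the second, let one action lead from every state to a fixed state with output 0, and let the other actions lead to a fixed state with output 1. The first action then has $d_u=(1-1/k)\mathbf 1$.

Thus $\varphi>0$ almost everywhere in this class. In particular $\varphi$ is a nonzero polynomial on $\Omega$, so it is positive almost everywhere on $\Omega$ as well. ∎

## 4. THE LIMITING GAIN OF SAFE AUTOMATA

We next ask how much a safe automaton can gain. The answer depends on how well its record can be explained with only $n-1$ dimensions.

**Definition 5.** Let $V_t$ be the span of the functions $w\mapsto\alpha B_w\beta$ on $\Sigma^t$, where the $B_a$ are real $(n-1)\times(n-1)$ matrices, $\alpha$ is a row and $\beta$ is a column. It is the orthogonal complement of the part of $\mathcal I$ of degree $t$. For $|w|=t$ put
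$$\Phi(w)=\max\{q(w): q\in V_t\text{ is a probability distribution}\}.$$
For a positive environment $C$ put
$$\ell(w)=\pi C_w\mathbf 1,\qquad \psi(w)=\log\frac{\Phi(w)}{k^{-t}\ell(w)},\qquad \psi_+=\max(\psi,0).$$

The distributions in $V_t$ include the laws of all hidden Markov sources on $\Sigma$ with $n-1$ states. The denominator $k^{-t}\ell(w)$ is the probability of $w$ under uniform play in $C$.

**Definition 6.** Let $C$ be positive and started from $\pi$. A sequence of plans, one of each length $t$, is *plausible* if its records satisfy $\mathbb E\psi_+=o(t)$. If $C$ has full order, put
$$\Gamma(C)=\sup_{\text{plausible sequences}}\ \limsup_{t\to\infty}\Big(R(C)-\frac{\mathbb E[\text{number of penalties}]}{t}\Big).\tag{4.1}$$
For the other positive environments put $\Gamma(C)=0$.

Thus a plausible strategy may use full knowledge of $C$. However, no source of smaller dimension may explain its record exponentially better than uniform play in $C$ does.

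**LEMMA 4.**

1. *There are probability distributions $q_1,\dots,q_v\in V_t$, with $v\le n^2(t+1)^{2kn^2}$, such that $\Phi\le\sum q_i$.*
2. *For positive $C$ we have $|\psi(w)|=O(|w|)$ and $\psi(ww')\le\psi(w)+\psi(w')+O(1)$.*

*Proof.* Expanding the elements of $B_w$ into monomials gives $\dim V_t\le n^2(t+1)^{2kn^2}$. (This count appears in [10], where it is also credited to Werner.) Among the distributions in $V_t$, choose a basis of their span whose determinant has the largest absolute value. By Cramer's rule, every distribution in $V_t$ has coefficients of modulus at most 1 in this basis. This proves (1).

Clearly $(2k)^{-|w|}\le\Phi(w)\le1$. For a distribution in $V_{t+t'}$, the law of the first $t$ letters is in $V_t$, and the conditional law of the rest is in $V_{t'}$. Hence $\Phi(ww')\le\Phi(w)\Phi(w')$. If $\mu$ is the smallest element of the $C_a$, any element of $C_{w'}\mathbf 1$ is at least $\mu$ times any other. Thus $\ell(ww')\ge\mu\,\ell(w)\ell(w')$. Together with $\mu^{|w|}\le\ell(w)\le1$, this proves (2). ∎

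For a blind strategy $\sigma$ we have $\sum_w\sigma[w]k^tq_i(w)=1$. Therefore
$$\mathbb Ee^{\psi}=\sum_{|w|=t}\sigma[w]k^t\Phi(w)\le v.\tag{4.2}$$
Since $\mathbb E\psi_+\le\log(1+\mathbb Ee^\psi)$, blind strategies are plausible. Uniform play is blind, so $\Gamma\ge0$.

**LEMMA 5.** *Suppose that $G(A,C)\ge0$ for all $C$ in some neighborhood of the environment whose matrix elements all equal $1/(2n)$. Let $\bar\mu$ be the limiting time-averaged state distribution of $A$ when the outputs are independent fair bits. Then the strategy $\bar\sigma$ obtained by starting $A$ from $\bar\mu$ is blind.*

*Proof.* Fix an action $u'$, vectors $\alpha,\beta$, and sufficiently small matrices $B_a$ of order $n-1$. Let $\Lambda$ be an invertible matrix whose first row $\pi_0$ is the uniform distribution and whose other rows have sum zero. Put
$$O_a=\Lambda^{-1}\begin{pmatrix}1&\alpha B_a\\0&B_a\end{pmatrix}\Lambda,\qquad y=\Lambda^{-1}\begin{pmatrix}\alpha\beta\\ \beta\end{pmatrix}.$$
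The $O_a$ are stochastic and close to $\mathbf 1\pi_0$. Multiplication gives
$$\pi_0O_wy=\sum_{w'}\alpha B_{w'}\beta,\tag{4.3}$$
where $w'$ runs over the suffixes of $w$, including the empty one.

Let $C^\epsilon$ start from $\pi_0$. In state $i$ it penalizes action $u$ with probability $\frac12+\epsilon y_i(\delta_{uu'}-1/k)$, and after output $x$ it moves according to $O_{u,x}$. Then $R(C^\epsilon)=\frac12$ and $G(A,C^\epsilon)=-\epsilon\,m(\epsilon)$, where $m(\epsilon)$ is the limiting mean of $y_i(\delta_{uu'}-1/k)$.

For small $\epsilon$, the joint Markov chain of $A$ and $C^\epsilon$ has a fixed pattern of zeros, so $m$ is continuous at 0. The gain is nonnegative for both signs of $\epsilon$. Hence $m(0)=0$.

At $\epsilon=0$ the outputs are fair bits. Given the record $w$ and the next action, the hidden state has distribution $\pi_0O_w$. By (4.3) and dominated convergence,
$$0=m(0)=\sum_w2^{-|w|}\Big(\bar\sigma[w(u',0)]-\frac{\bar\sigma[w]}k\Big)\alpha B_w\beta.$$
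Scaling the $B_a$ separates the degrees. Therefore, for all $u$ and $t$,
$$K_{u,t}=\sum_{|w|=t}\big(\bar\sigma[w(u,0)]-\bar\sigma[w]/k\big)w\in\mathcal I.$$
The homogeneous parts of $\bar\sigma$ satisfy $\bar\sigma_{t+1}=\bar\sigma_tP+\sum_uK_{u,t}X_u$. By induction, $\bar\sigma_t-P^t\in\mathcal I$. ∎

**THEOREM 2.** *Let $A$ be safe, or merely satisfy the hypothesis of Lemma 5. Then $G(A,C)\le\Gamma(C)$ for every positive environment $C$. If $C$ is positive and not of full order, then $G(A,C)=0$.*

*Proof.* Since $C$ is positive, each closed class of the joint chain is the product of a closed class of $A$ with all states of $C$. Hence $G(A,C)$ is an average of the gains of strategies $\sigma^z$, obtained by starting $A$ in reachable recurrent states $z$. These gains do not depend on the initial state of $C$, so we start $C$ from $\pi$. For each such $z$,
$$\bar\mu(z)>0,\qquad \sigma^z\le\bar\sigma/\bar\mu(z).\tag{4.4}$$

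(i) Let $C$ have full order. By Lemma 5, (4.2) and (4.4), $\mathbb Ee^\psi$ grows at most polynomially under $\sigma^z$. So $\sigma^z$ is plausible, and its gain is at most $\Gamma(C)$.

(ii) Let $C$ not have full order. The algebra generated by the $C_a$ contains $\mathbf 1\pi=\lim P(C)^t$, and hence all $C_w\mathbf 1\pi C_{w'}$. Therefore either the $C_w\mathbf 1$ or the $\pi C_w$ span a proper invariant subspace. Restricting to it, we can write $\ell(w)=\alpha B_w\beta$ with matrices of order $n-1$.

Apply blindness to the matrices $\zeta^xB_{u,x}$. It shows that the number of penalties in $t$ steps has the same law under $\bar\sigma$ as under uniform play. The fraction of penalties thus tends to $R(C)$ in probability under $\bar\sigma$. By (4.4) the same holds under $\sigma^z$. ∎

**Corollary 1.** *A finite automaton which is expedient in even one positive environment with $n-1$ states is worse than chance in some $n$-state environments arbitrarily close to the one whose matrix elements all equal $1/(2n)$.*

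*Proof.* Split one state into two equal copies. The resulting environment is positive and not of full order, so the hypothesis of Lemma 5 must fail. ∎

For $n=2$ this applies to Tsetlin's automata and to the automaton of [5]. It also shows that an assumption of rapid mixing would not remove the obstruction.

## 5. ASYMPTOTICALLY BEST BEHAVIOR OF SAFE AUTOMATA

We now show that the bound of Theorem 2 is exact. A plausible plan is first converted into a blind plan, and the blind plan is then converted into a safe round.

In Lemmas 6, 7 and 9, $C^\circ$ is a fixed positive environment with $\Gamma(C^\circ)>0$. It has full order and some $d_u\ne0$, so $\varphi(C^\circ)>0$.

Both conversions use the following test. Let $\xi$ be an invariant with $\xi(C^\circ)>0$. By Lemma 3(3), choose $c\in\mathcal J$ with
$$c(C)=\epsilon_1\,\xi\,\varphi\sum_j\operatorname{tr}(f_j(C)Q)\,Qf_j(C),$$
where $\epsilon_1>0$ is such that $\|c\|=1$. Then
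$$c(C)\mathbf 1=\chi(C)\mathbf 1,\qquad \chi=\epsilon_1\xi\varphi\sum_j\big(\operatorname{tr}f_j(C)Q\big)^2.$$
Put $b=\chi(C^\circ)/2>0$ and $L=\deg c$. Let $W=\sum_t\|c_t\|P^t$, where the $c_t$ are the homogeneous parts of $c$. Thus $W\pm c\ge0$, $\|W\|=1$, and $W(C)$ is stochastic. For an integer $m$ define
$$T=\sum\ \prod_{i=1}^m\frac{W+\varsigma_ic}{2},\qquad T'=\vartheta W^m.$$
The sum is over the sign sequences $\varsigma\in\{\pm1\}^m$ with $\sum\varsigma_i\ge bm$, and $\vartheta$ is the proportion of such sequences.

**LEMMA 6.**

1. *$0\le T\le W^m$, $T-T'\in\mathcal I$, and $\vartheta\le e^{-b^2m/2}$.*
2. *The row sums of $T(C^\circ)$ tend to 1 as $m\to\infty$. If $\chi(C)\le b/2$, then $|T(C)|\le e^{-b^2m/8}$.*
3. *$|T(C)-T'(C)|=O(m\tau^2\varphi)$, uniformly on $\Omega$.*

*Proof.* The sum over all sign sequences would be $W^m$, and replacing $c$ by 0 turns $T$ into $T'$. Every row sum of $T(C)$ is the probability that $m$ independent signs of mean $\chi(C)$ have sum at least $bm$. Hence (1) and (2) follow from Hoeffding's inequality.

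Replacing $c$ by 0 in one factor at a time gives $|T(C)-T'(C)|\le m|c(C)|$. Since $|Q|=\tau$, we have $|c(C)|=O(\tau^2\varphi)$. ∎

**LEMMA 7.** *If $0<g<\Gamma(C^\circ)$, there is a blind plan $F$, of some length $t\ge1$, with $\gamma(F)\ge gt\mathbf 1$ at $C^\circ$.*

*Proof.* Write $\Gamma=\Gamma(C^\circ)$, take the test with $\xi=1$, and let $\epsilon>0$ be small. The constant $\kappa$ and the constants in $O(\epsilon)$ below depend only on $C^\circ$.

(i) From a plausible sequence whose limiting gain exceeds $\Gamma-\epsilon$, take a plan of large length $t_1$ whose gain per step also exceeds $\Gamma-\epsilon$. Precede it by $\lceil\sqrt{t_1}\rceil$ uniform steps. With probability $\epsilon$, replace the whole by uniform play. Let the resulting plan be $F_1$, with length $s$ and terminal polynomial $Y\ge\epsilon P^s$.

The uniform steps bring the state distribution within $e^{-\mathrm{const}\sqrt{t_1}}$ of $\pi$. By Lemmas 1(3) and 4(2), for large $t_1$ and *every* initial state,
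$$\gamma(F_1)\ge(\Gamma-O(\epsilon))s\mathbf 1>0,\qquad \mathbb E\psi_+=O(\epsilon)s.\tag{5.1}$$

Put $\eta=\epsilon/4$ and $\eta'=\eta/(1+s\log k)$. Define a homogeneous polynomial $p$ of degree $s$ by
$$p[w]=\eta k^{-s}+\eta'\,Y[w]e^{-\psi_+(w)}.$$
For large $t_1$ and every initial state, we then have
$$2p\le Y,\qquad \mathbb E\log\frac{Y[w]}{p[w]}\le\mathbb E\psi_++\log\frac1{\eta'}\le\kappa\epsilon s.\tag{5.2}$$

(ii) Let $\rho(w)=k^sp[w]$, so that $\eta\le\rho\le k^s$. For a distribution $q\in V_s$, the inequality $q\le\Phi$ gives
$$\sum_wq(w)(\rho(w)-\eta)\le\eta'\sum_wY[w]\ell(w)=\eta'.$$
Also $\rho\log\rho\le\eta\log\eta+(\rho-\eta)(1+s\log k)$. Hence
$$\sum_wq\,\rho\log\rho\le\eta(\log\eta+1)<0.$$
So the vector $-p\log\rho$ has positive inner product with every nonzero nonnegative element of $V_s$. By separation, the affine space $-p\log\rho+V_s^\perp$ meets the open positive orthant. That is, some homogeneous $f\in\mathcal I$ of degree $s$ satisfies $f[w]>p[w]\log\rho(w)$ for all $w$.

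Put $\tilde p=p-\theta f$, where $\theta\in(0,1)$ is so small that $\tilde p\ge0$. Then
$$\tilde p[w]\le p[w](1-\theta\log\rho(w))\le p[w]^{1-\theta}(k^{-s})^\theta.$$
Multiply this over $j$ blocks and use $x^{1-\theta}y^\theta\le\omega x+\omega^{1-1/\theta}y$ with $\omega=1/(2\|F_1\|)$. For all $j\ge0$ we obtain
$$p^j-\tilde p^{\,j}\in\mathcal I,\qquad 0\le\tilde p^{\,j}\le\omega p^j+\omega^{1-1/\theta}P^{sj}.\tag{5.3}$$

(iii) Keep these objects fixed and let $N\to\infty$. Let $Z_j$ be the part of $Y^j$ on the words with $Y^j[w]\le e^{2\kappa\epsilon sN}p^j[w]$. Then $Z_0=1$, and $Z_{j+1}\le Z_jY$ because $p\le Y$. By (5.2) and Chebyshev's inequality for bounded martingale differences, the row sums of $Z_j(C^\circ)$ tend to 1, uniformly in $j\le N$.

Take $m=\lceil6\kappa\epsilon sN/b^2\rceil$ in the test, so that $\vartheta\le e^{-3\kappa\epsilon sN}$. With all sums over $0\le j<N$, put
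$$F=(T-T')\sum Z_jF_1+N^{-2}W^m\sum(p^j-\tilde p^{\,j})F_1.\tag{5.4}$$
This polynomial is in $\mathcal I$. To apply Lemma 1(1), write $H=\sum p^j$. From Lemma 1(2), (2.1), (5.2) and (5.3), for large $N$,
$$\begin{aligned}
T\sum Z_jF_1S&\ge T\sum(Z_{j+1}-Z_j)S\ge-S,\\
\sum p^jF_1S&\ge\sum(2p^{j+1}-p^j)S\ge(H-2)S,\\
\sum\tilde p^{\,j}F_1S&\le\big(\tfrac12H+O(N)\big)S,\\
\vartheta\sum Z_jF_1S&\le e^{-\kappa\epsilon sN}\|F_1\|HS\le\tfrac12N^{-2}HS.
\end{aligned}$$
On substitution in (5.4) the terms in $H$ cancel, leaving $FS\ge-(1+O(1/N))S$. Hence $F$, divided by a factor $1+O(1/N)$, is a blind plan. Its length is $mL+sN=(1+O(\epsilon))sN$.

At $C^\circ$ the matrices $p^j(C^\circ)$ and $\tilde p^{\,j}(C^\circ)$ are bounded, by (5.2) and (5.3). So
$$\gamma(F)=T(C^\circ)\sum Z_j(C^\circ)\gamma(F_1)+o(1)\ge(1-o(1))(\Gamma-O(\epsilon))sN\,\mathbf 1.$$
Taking $\epsilon$ small and then $N$ large proves the lemma. ∎

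A blind plan may still lose in other $n$-state environments. A preliminary test makes the loss exponentially small, but safety requires an exact cancellation. The next lemma shows that this cancellation is cheap.

We use Gelfand's formula for the spectral radius and two standard facts about unital complex Banach algebras [13].

* If $\lambda$ is a boundary point of the spectrum of $Y$, then $Y-\lambda$ has no left inverse.
* The quotient by a maximal left ideal is a simple Banach module, and the algebra can map any finite independent set of its vectors to arbitrary vectors.

The study of spectra through the matrix representations of an algebra with a polynomial identity follows Krupnik [14].

**LEMMA 8.** *Let $Y$ be the terminal polynomial of a blind plan of length $t$, and let $\delta>0$. There are real polynomials $\tilde Y_i$, of degree $O(i)$ and norm $O(e^{\delta i})$, such that $\tilde Y_i(C)=Y(C)^i$ for all $C\in\Omega$.*

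*Proof.* Let $\mathcal N$ be the ideal of complex polynomials vanishing on $\Omega$. Let $\mathcal B$ be the Banach algebra of complex series of finite norm, modulo the closure of $\mathcal N$. It is nonzero by (2.1).

It suffices to show that $Y$ has spectral radius at most 1 in $\mathcal B$. Indeed, Gelfand's formula then gives $i_0\ge1$ and a polynomial $\tilde Y\equiv Y^{i_0}\pmod{\mathcal N}$ with $\|\tilde Y\|\le e^{\delta i_0}$. We take its real part and put $\tilde Y_{ji_0+l}=\tilde Y^jY^l$ for $0\le l<i_0$.

(i) Let $\lambda$ be a spectral value of largest modulus. Then $Y-\lambda$ lies in a maximal left ideal, and $\lambda$ is an eigenvalue of $Y$ on the quotient module. Since $\operatorname{Cap}_{n^2+1}$ vanishes identically on $\mathcal B$, the second fact above and Lemma 3(2) show that this module has dimension at most $n$.

The letters act on it by complex matrices $B_a$ which generate the full matrix algebra. Applying continuity to polynomials with coefficients of modulus $k^{-j}$, we find
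$$\sup_j\sum_{|w|=j}k^{-j}|B_w|<\infty.\tag{5.5}$$
We shall show that the powers of $Y(B)$ are bounded, whence $|\lambda|\le1$. If the dimension is less than $n$, blindness gives $Y(B)=P(B)^t$, and (5.5) suffices.

(ii) Let the dimension be $n$. Consider the left ideal generated by the $X_u-1$. At any $C\in\Omega$ its elements annihilate $\mathbf 1$, so any $n^2$ of them become linearly dependent. Thus $\operatorname{Cap}_{n^2}$, with its alternating arguments in this left ideal, lies in $\mathcal N$. By Lemma 3(2), the image of the left ideal at $B$ is proper. A proper left ideal of a matrix algebra annihilates some vector $\beta\ne0$. Hence
$$X_u(B)\beta=\beta\quad\text{for all }u.\tag{5.6}$$

For a row vector $v$, the sums $\sum_{|w|=j}k^{-j}|vB_w\beta|$ are nondecreasing in $j$ by (5.6), and bounded by (5.5). Their limit $\|v\|_*$ is a norm, because the $B_w\beta$ span the space. Fix $v$ with $\|v\|_*=1$. Choose numbers $\zeta_w$ of modulus 1 with $\zeta_wvB_w\beta\ge0$, and put
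$$v_j=\sum_{|w|=j}k^{-j}\zeta_w\,vB_w.$$
Then $\|v_j\|_*\le1$ and $v_j\beta\to1$. A limit point $\alpha$ of the $v_j$ satisfies, for every $j$,
$$\sum_{|w|=j}k^{-j}|\alpha B_w\beta|\le1=\alpha\beta=\sum_{|w|=j}k^{-j}\alpha B_w\beta.$$
Therefore $\alpha B_w\beta\ge0$ for all $w$.

By (5.6), these numbers do not increase when $w$ is extended to the right. Also $Y(B)\beta=\beta$, as is seen by summing out the steps of the plan from the last to the first. Hence
$$0\le\alpha B_wY(B)^iB_{w'}\beta\le\alpha B_wY(B)^i\beta=\alpha B_w\beta.$$
The $\alpha B_w$ span the rows and the $B_{w'}\beta$ span the columns, so the powers of $Y(B)$ are bounded. ∎

**LEMMA 9.** *If $g'<\Gamma(C^\circ)$, there is a safe round whose repetition gains more than $g'$ in $C^\circ$.*

*Proof.* Choose $g$ with $\max(g',0)<g<\Gamma(C^\circ)$. Let $F=\sum F_uD_u$ be the plan of Lemma 7, with length $t$ and terminal polynomial $Y$. For unichain $C$ put
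$$\gamma_N=\sum_{i<N}Y(C)^i\gamma(F).$$
By (3.2), $|\gamma_N|=O(N/\tau^2)$ uniformly.

(i) Put $Q_Y=\operatorname{adj}(I-Y(C))$, and consider the invariants
$$\xi_1=\tau,\qquad \xi_2=\operatorname{tr}Q_Y,\qquad \xi_3=\operatorname{tr}\Big(Q_Y\sum_uF_u(C)E_uQ\Big).$$
Where $\xi_1,\xi_2>0$, the matrix $Y(C)$ has a unique stationary vector $\pi_Y$, and $\xi_3=\xi_1^3\xi_2\,\pi_Y\gamma(F)$. All three invariants are positive at $C^\circ$. We take the test with
$$\xi=1-4\sum_{i=1}^3\big(\xi_i/\xi_i(C^\circ)-1\big)^2.$$
On the compact set $\{\xi\ge0\}\subset\Omega$, each $\xi_i$ is bounded away from zero, and so is $\pi_Y\gamma(F)$. The matrix $(I-Y(C)+\mathbf 1\pi_Y)^{-1}$ is continuous there, so $\gamma_N=N\pi_Y\gamma(F)\mathbf 1+O(1)$ uniformly. Hence $\gamma_N\ge0$ on this set for large $N$.

(ii) Let $\epsilon>0$ and $m=\lceil\epsilon N\rceil$. Apply Lemma 8 with $\delta=b^2\epsilon/4$, and put
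$$F'=T^2\sum_{i<N}Y^iF,\qquad F''=TT'\sum_{i<N}\tilde Y_iF.$$
Both are in $\mathcal I$. By Lemma 1(2), $F'S\ge-T^2S\ge-S$, so $F'$ is a plan of length $Nt+2mL$. The polynomial $F''$ has degree $O(N)$ and norm $O(Ne^{-b^2\epsilon N/4})$.

Form the round consisting of

* $F'$, with weight 1;
* $-F''/\|F''\|$, with weight $\|F''\|$;
* the plan $F^0$ of Theorem 1, with weight 1.

Its weighted length is $Nt+2mL+O(1)$. By Lemma 8 and (3.4), its weighted sum of vectors $\gamma$ in a unichain environment is exactly
$$T(C)\big(T(C)-T'(C)\big)\gamma_N+\epsilon_0\varphi\,\mathbf 1.\tag{5.7}$$

(iii) Suppose that $\chi(C)\le b/2$. By Lemma 6, the first term of (5.7) has norm at most
$$e^{-b^2m/8}\cdot O(m\tau^2\varphi)\cdot O(N/\tau^2)=o(1)\,\varphi.$$
Suppose instead that $\chi(C)>b/2$. Then $\xi>0$, and $\varphi$ is bounded away from zero. By (i), $T(C)^2\gamma_N\ge0$, while $|T(C)T'(C)\gamma_N|=O(N\vartheta)=o(1)$.

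These estimates are uniform in $C$. Thus, for large $N$, (5.7) is nonnegative in every unichain environment, and the round is safe.

At $C^\circ$ we have $\gamma_N\ge Ngt\mathbf 1$, so (5.7) is at least $(1-o(1))Ngt\mathbf 1$. By Lemma 2 the gain is at least $gt/(t+2\epsilon L)-o(1)$. Since $L$ does not depend on $\epsilon$, this exceeds $g'$ for small $\epsilon$ and large $N$. ∎

**THEOREM 3.** *There is a sequence of safe probabilistic finite automata $A_1,A_2,\dots$, depending only on $n$ and $k$, such that*
$$\lim_{j\to\infty}G(A_j,C)=\Gamma(C)=\sup_{A\ \mathrm{safe}}G(A,C)$$
*for every positive environment $C$. Each $A_j$ is expedient in every nonneutral environment of full order.*

*Proof.* On the positive environments, the gain of a repeated round is continuous and does not depend on the initial state. By Theorem 2 and Lemma 9, the supremum of these functions over all safe rounds is $\Gamma$.

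For each rational $g$, the set $\{\Gamma>g\}$ is thus a union of open sets, one for each safe round, and countably many of them cover it. Hence some countable list of safe rounds has the same supremum at every positive environment. We begin the list with $F^0$.

The automaton $A_j$ repeats the following cycle. It plays each of the first $j$ rounds $N$ times and records the fraction of penalties. It then plays the round with the smallest fraction $N^2$ times. By Lemma 2, $A_j$ is safe. Since $F^0$ occurs in every cycle, (3.4) gives the asserted expediency.

On the environments whose elements are all at least $1/j$, the law of large numbers for these $j$ rounds holds uniformly. We can therefore choose $N=N(j)$ so that, in all those environments, $A_j$ gains at least as much as the best of the $j$ rounds, less $1/j$. This gives $\liminf G(A_j,C)\ge\Gamma(C)$ for positive $C$. Theorem 2 gives the opposite inequality. ∎

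**Corollary 2.** *Let $C$ be positive, and let $p(x|u)$ be the output probabilities of a stationary environment. Suppose that $C_{u,x}\mathbf 1\le e^\delta p(x|u)\mathbf 1$ for all $u,x$. Then*
$$\Gamma(C)\le\sqrt{\delta/2}+2(e^\delta-1),$$
*whereas some constant action gains at least*
$$\frac1k\sum_up(1|u)-\min_up(1|u)-2(e^\delta-1).$$
*In particular, there is a nonempty open set of environments on which all safe automata stay a fixed distance from optimality.*

*Proof.* In every state, the penalty probability of $u$ is within $e^\delta-1$ of $p(1|u)$. This gives the second bound.

Let $\hat f$ be the vector of action frequencies in a record $w$ of length $t$. The law of independent letters with probabilities $\hat f(u)p(x|u)$ belongs to $V_t$. Hence
$$\psi(w)\ge t\Big(\sum_u\hat f(u)\log\big(k\hat f(u)\big)-\delta\Big).$$
For a plausible sequence, the inequalities of Pinsker and Jensen now bound the mean total variation distance between $\hat f$ and the uniform distribution by $\sqrt{\delta/2}+o(1)$. The first bound follows.

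For the last assertion, take unequal $p(1|u)\in(0,1)$ and a small $\delta>0$. ∎

The cost of safety can be large or negligible, as the following two cases show.

**EXAMPLE.** Let $n=k=2$.

(1) Suppose that $C$ is positive and that, in both states, the penalty probabilities of the two actions are within $0.001$ of $0.8$ and $0.2$. Corollary 2 applies with $\delta=0.005$. The second action alone gains more than $0.28$, but every safe automaton gains less than $0.061$.

(2) For $n=2$, $V_t$ consists of the functions invariant under rearrangement of the letters. So $\Phi(w)$ is the reciprocal of the number of rearrangements of $w$, and
$$\psi(w)=t\sum_u\hat f(u)\log\big(k\hat f(u)\big)+\log\frac{\max_p\prod_jp(x_j|u_j)}{\ell(w)}+O(\log t).$$
The maximum is attained at one of polynomially many $p$, and for each fixed $p$ the ratio has expectation 1. Hence every strategy whose action frequencies tend in probability to the uniform distribution is plausible.

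Now let the hidden state change with a small probability $\epsilon>0$ at each step, independently of the action and output. In state $i$, let action $i$ be penalized with probability $\epsilon$, and the other action with probability $1-\epsilon$. This environment is positive. It has full order, since its algebra contains a nonscalar diagonal matrix and a positive matrix.

The automaton of [5], which changes its action after each penalty, uses both actions equally often by symmetry, and it gains $\frac12-O(\epsilon)$. That automaton is unsafe by Corollary 1. By Theorem 3, safe automata also gain $\frac12-O(\epsilon)$ in this environment.

## 6. CONCLUSION

For each number $n\ge2$ of hidden states, one probabilistic finite automaton is never worse than chance and is expedient in almost every environment. This answers the $n$-state question of [5] without an isolation condition. In positive environments, the supremum of the gains of safe automata is exactly $\Gamma(C)$, and one sequence of safe automata approaches it in all of them. Safety and asymptotic optimality are already incompatible for two hidden states.

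The automata are large, and the gain in Theorem 1 may be very small. We have not determined the least number of states of such an automaton, the rate of convergence in Theorem 3, or the best safe gain in environments which are not positive.
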